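# THE COST OF BAYES ESTIMATORS FOR POWERS OF MUTUAL INFORMATION AND CHI-SQUARED

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolf and Wolpert derived the first two posterior moments of the mutual information and of chi-squared under a uniform prior. This paper determines how far such calculations can be extended and accelerated. We consider computing the $k$th moment to $\ell$ binary places for a table with at most $m$ rows and columns. Cost is measured by the exponent of $m$, allowing factors polynomial in $\ell$ and in the bit length of the counts. For each fixed $k\ge2$, the exponent for chi-squared equals that of counting complete bipartite graphs $K_{k,k}$ in a vertex-colored graph. For each fixed $k\ge4$, the exponent for mutual information equals the largest such exponent for $K_{a,b}$ with $a+b=k$. These equalities are unconditional, and the lower bounds hold for tables of zeros and ones with $\ell=O(\log m)$. The first three moments of mutual information have exponent 2. Its fourth moment, and the second moment of chi-squared, are no harder than matrix multiplication and no easier than counting triangles. Under the exponential time hypothesis, both exponents grow linearly in $k$. When $k$ is part of the input, both moments are NP-hard to approximate within a factor $\exp(k^{1-\theta})$, for every fixed $\theta>0$.

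## 1. BACKGROUND

Let $\mathbf p=(p_{ij})$ be an unknown distribution on the cells of an $r\times s$ table, and let $\mathbf n=(n_{ij})$ be the counts obtained from $N$ independent samples. Under the uniform prior, the posterior is Dirichlet with parameters $\nu_{ij}=n_{ij}+1$. A dot denotes summation over an index, $\nu\equiv N+rs$, and $m\equiv\max(r,s)$. The functions studied here are

$$M(\mathbf p)=\sum_{ij}p_{ij}\log\frac{p_{ij}}{p_{i\cdot}p_{\cdot j}},\qquad \chi^2(\mathbf p)=\sum_{ij}\frac{p_{ij}^2}{p_{i\cdot}p_{\cdot j}}-1. \tag{1}$$

For either function $F$, the Bayes estimator for $F^k$ is the posterior moment $E[F^k\mid\mathbf n]$.

Wolf and Wolpert [1] evaluated these moments for $k=1,2$. The difficulty is that row sums and column sums overlap. Their second moment of $M$ contains order $m^2$ doubly infinite series. Their second moment of $\chi^2$ contains order $m^4$ sixfold series, which arise from two rows crossing two columns. Hutter [2] and Hutter and Zaffalon [3] later gave the leading large-sample terms of the second, third and fourth central moments of $M$, at cost $O(rs)$. These works leave open whether the moments themselves, of any fixed order, can be obtained at a comparable cost.

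We show that the obstacle is the overlap itself. For fixed $k$, computing the moment to high accuracy is equivalent to counting complete bipartite subgraphs, or *bicliques* (Thm. 4). In particular, the $m^4$ terms in the second moment of $\chi^2$ can be summed in time $m^{\omega+o(1)}$, up to factors polynomial in the precision, where $\omega$ is the exponent of matrix multiplication. Any smaller exponent would give a faster way to count triangles (Thm. 5). These lower bounds need $O(\log m)$ digits, with a constant depending on $k$. When $k$ is allowed to grow, even a very rough estimate is NP-hard to obtain (Thm. 7).

We know of no earlier lower bound for these moments. The closest results are the following.

Baldoni et al. [4] proved that integrating a power of a quadratic form over a simplex is NP-hard, by using a high moment to locate a maximum. There the instance is encoded in the integrand, whereas here the function is fixed and only the counts vary. Kovačević, Stanojević and Šenk [5] proved that maximizing mutual information with a prescribed margin is NP-hard, using a uniform second margin to certify a balanced partition. Section 3 borrows both ideas.

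The use of colors and inclusion-exclusion to isolate one pattern is standard in subgraph counting, where Curticapean, Dell and Marx [6] showed that a linear combination of homomorphism counts is as hard as its hardest term. Chen, Zhang and Liu [7] use the related decomposition over partitions to compute U-statistics. The new steps in Sec. 2 are a positivity property of the overlap integrals and a family of tables with fixed margins that exposes it.

Section 2 treats fixed $k$, Sec. 3 treats growing $k$, and Sec. 4 discusses other priors and the other functions in [1]. Supporting calculations appear in the appendices.

## 2. CALCULATIONS FOR MOMENTS OF FIXED ORDER

Sections 2a and 2b set up the integrals and the notation. Section 2c extracts biclique counts from moments (Thms. 1 and 2), and Sec. 2d does the converse (Thm. 3). The resulting exponents are collected in Sec. 2e, which can be read directly after Sec. 2b.

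### 2a. THE FORM OF THE INTEGRALS.

Let $g_{ij}$ be independent gamma variables with shapes $\nu_{ij}$ and unit rate. Write $R_i$, $C_j$ and $T$ for their row sums, column sums and total. Then $\mathbf g/T$ has the posterior distribution and is independent of $T$. With $\varphi(z)\equiv z\log z$,

$$TM=\sum_{ij}\varphi(g_{ij})-\sum_i\varphi(R_i)-\sum_j\varphi(C_j)+\varphi(T),\qquad \chi^2+1=\sum_{ij}\frac{g_{ij}^2}{R_iC_j}. \tag{2}$$

Also $E[(TM)^k]=(\nu)_k\,E[M^k\mid\mathbf n]$, where $(\nu)_k\equiv\nu(\nu+1)\cdots(\nu+k-1)$.

We use two versions of the T transform of [1]:

$$\frac1z=\int_0^\infty e^{-xz}\,dx,\qquad \varphi(z)=\int_0^\infty\big(e^{-xz}-1+z(1-e^{-x})\big)\frac{dx}{x^2}. \tag{3}$$

In the second identity, both sides vanish at $z=0,1$ and have second derivative $1/z$. For fixed $z$ the integrand has constant sign, so Fubini's theorem applies whenever this identity is used below.

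For distinct rows $i_1,\dots,i_a$ and distinct columns $j_1,\dots,j_b$, independence of the cells gives

$$L\equiv E\Big[e^{-\sum_ux_uR_{i_u}-\sum_vy_vC_{j_v}}\Big]=\prod_u(1+x_u)^{-\nu_{i_u\cdot}}\prod_v(1+y_v)^{-\nu_{\cdot j_v}}\prod_{uv}\Lambda(x_u,y_v)^{\nu_{i_uj_v}}, \tag{4}$$

where

$$\Lambda(x,y)\equiv\frac{(1+x)(1+y)}{1+x+y}=1+\frac{xy}{1+x+y}.$$

The $ab$ cells $(i_u,j_v)$ are called the *crossing* of these rows and columns.

### 2b. NOTATION.

Given $q\times q$ matrices $A^{uv}$ with entries in $\{0,1\}$, for $1\le u\le a$ and $1\le v\le b$, define the biclique count

$$\#(A)\equiv\sum_{i_1,\dots,i_a}\ \sum_{j_1,\dots,j_b}\ \prod_{uv}A^{uv}_{i_uj_v}. \tag{5}$$

This counts the copies of $K_{a,b}$ that take one vertex from each of $a+b$ color classes. Let $\beta(a,b)$ be the infimum of the $c$ for which $\#(A)$ can be computed in time $O(q^c)$. The function $\beta$ is symmetric, nondecreasing in each argument, and at least 2 (App. A).

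An algorithm for a moment receives a table and an integer $\ell\ge\log_2\nu$, and returns $E[F^k\mid\mathbf n]$ with error at most $2^{-\ell}$. Let $e(F,k)$ be the infimum of the $c$ for which this can be done in time $m^c\ell^{O(1)}$. Times refer to a random access machine with logarithmic word size. Implied constants in this section may depend on $k$.

A table is *half-filled* if its entries are 0 and 1 and exactly half of each row and each column is 1. The frequency-counts estimates are $M=\log2$ and $\chi^2=1$ for every such table.

### 2c. ALTERNATING SUMS OF OVERLAP INTEGRALS.

Fix $a,b\ge2$ and $q\ge1$, and consider half-filled tables with $4aq$ rows and $4bq$ columns. For all of them,

$$\nu_{i\cdot}=6bq,\qquad \nu_{\cdot j}=6aq,\qquad \nu=24abq^2.$$

Choose $a$ rows and $b$ columns, and label them by $u$ and $v$. Suppose the counts in their crossing form the pattern $\mathbf e\in\{0,1\}^{a\times b}$. The crossing cells, the remainders of the chosen rows, and the remainders of the chosen columns are independent gamma variables. Their shapes are respectively

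$$1+e_{uv},\qquad 6bq-\sum_v(1+e_{uv}),\qquad 6aq-\sum_u(1+e_{uv}).$$

Write $E_{\mathbf e}$ for expectation under this law and $|\mathbf e|$ for the number of ones in $\mathbf e$. Define

$$\Delta[X]\equiv\sum_{\mathbf e}(-1)^{ab-|\mathbf e|}E_{\mathbf e}[X].$$

**Theorem 1.** Each of the following is at least $\frac13(2\nu^2)^{-ab}$:

(1.1) $\kappa_M\equiv\Delta\big[\prod_u\varphi(R_u)\prod_v\varphi(C_v)\big]$;

(1.2) $\kappa_\chi\equiv\Delta\big[\prod_u g_{uu}^2/(R_uC_u)\big]$, when $a=b$.

*Proof:* Let $L_{\mathbf e}$ be the transform (4) for the pattern $\mathbf e$, and put $\Lambda_{uv}\equiv\Lambda(x_u,y_v)$. Since the margins are fixed, $L_{\mathbf e}=L_{\mathbf 0}\prod_{uv}\Lambda_{uv}^{e_{uv}}$. Hence

$$\Delta\big[e^{-\sum x_uR_u-\sum y_vC_v}\big]=L_{\mathbf 0}\prod_{uv}\frac{x_uy_v}{1+x_u+y_v}. \tag{6}$$

To prove (1.1), insert Eq. (3) for every $\varphi$ and expand the product. A term that uses the constant or linear part of some factor is obtained from Eq. (6) by setting the corresponding variable to zero, possibly after differentiating once. Every such term vanishes, because Eq. (6) contains $x_u^b$ and $y_v^a$ with $a,b\ge2$. Therefore

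$$\kappa_M=\int L_{\mathbf 0}\prod_{uv}\frac{x_uy_v}{1+x_u+y_v}\ \prod_u\frac{dx_u}{x_u^2}\prod_v\frac{dy_v}{y_v^2}.$$

For (1.2), the factor $g_{uu}^2$ multiplies $L_{\mathbf e}$ by $(1+e_{uu})(2+e_{uu})(1+x_u+y_u)^{-2}$. Therefore

$$\kappa_\chi=\int L_{\mathbf 0}\prod_{u\ne v}\frac{x_uy_v}{1+x_u+y_v}\ \prod_u\frac{6\Lambda_{uu}-2}{(1+x_u+y_u)^2}\,dx_u\,dy_u.$$

Both integrands are positive, so we may restrict every variable to $[1/\nu,2/\nu]$. On this box, Jensen's inequality gives $L_{\mathbf 0}\ge e^{-1/q}>1/3$. Each factor $x_uy_v/(1+x_u+y_v)$ is at least $1/(2\nu^2)$, and each diagonal factor in $\kappa_\chi$ is at least 1. Finally, each $\int dx/x^2$ equals $\nu/2\ge1$, and each $\int dx_u\,dy_u$ equals $\nu^{-2}$. QED.

To use Thm. 1 we must vary the crossings without changing any margin. Let $Y\equiv\{\pm1\}^2$. The three functions $\xi_1$, $\xi_2$ and $\xi_1\xi_2$ on $Y$ each sum to zero. For every $d\ge2$, some list of $d$ of them has product identically 1. For even $d$, take $d$ copies of $\xi_1$. For odd $d$, take all three functions and $d-3$ further copies of $\xi_1$. Let $\sigma_1,\dots,\sigma_b$ and $\sigma'_1,\dots,\sigma'_a$ be two such lists.

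Index the rows by $(u,i,\xi)$ and the columns by $(v,j,\eta)$, where $1\le i,j\le q$ and $\xi,\eta\in Y$. Given matrices $A^{uv}$ and a matrix of switches $S\in\{0,1\}^{a\times b}$, define

$$n^S_{(u,i,\xi),(v,j,\eta)}\equiv\tfrac12\Big(1+(-1)^{S_{uv}A^{uv}_{ij}}\,\sigma_v(\xi)\,\sigma'_u(\eta)\Big). \tag{7}$$

Summing over $\xi$ or over $\eta$ shows that every $\mathbf n^S$ is half-filled. The indices $u$ and $v$ divide the rows and columns into *groups*, and the table into $ab$ *blocks*. The switch $S_{uv}$ affects only block $(u,v)$.

**Theorem 2.** Let $a,b\ge2$. Then

$$\sum_S(-1)^{|S|}E[F^k\mid\mathbf n^S]=K\cdot\#(A) \tag{8}$$

in each of the following cases:

(2.1) $F=M$ and $k=a+b$, with $K=(-4)^k\,k!\,\kappa_M/(\nu)_k$;

(2.2) $F=\chi^2$ and $k=a=b$, with $K=16^k(k!)^2\,\kappa_\chi$.

*Proof:* Expand $(TM)^k$ by Eq. (2). Each term is a product of row factors, column factors, cell factors and factors $\varphi(T)$. Its expectation is determined by the margins, the counts in its cells, and the counts in the crossing of its rows and columns. If these cells and this crossing miss some block, the expectation does not depend on the switch of that block. The term then cancels in the alternating sum.

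The terms with no row or column factor add up to $E[(\sum\varphi(g_{ij})+\varphi(T))^k]$. This depends only on the multiset of counts, so it cancels as well.

Consider a surviving term whose rows meet $a'$ groups and whose columns meet $b'$ groups. By symmetry we may suppose $a'\ge1$. The term has at most $(a-a')+(b-b')$ cell factors, and these must meet the $ab-a'b'$ blocks missed by the crossing. Thus

$$(a-a')b+a'(b-b')\le(a-a')+(b-b').$$

Since $b\ge2$ and $a'\ge1$, this forces $a'=a$. Since $a\ge2$, it then forces $b'=b$. So the term consists of exactly one row $(u,i_u,\xi_u)$ from each row group and one column $(v,j_v,\eta_v)$ from each column group. It occurs with coefficient $(-1)^kk!$.

If some $A^{uv}_{i_uj_v}=0$, the crossing does not depend on $S_{uv}$, and the term cancels. Otherwise the pattern $\mathbf e$ of the crossing runs once through $\{0,1\}^{a\times b}$ as $S$ does. By the choice of the two lists,

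$$(-1)^{ab-|\mathbf e|}=\prod_{uv}(2e_{uv}-1)=(-1)^{|S|}\prod_{uv}\sigma_v(\xi_u)\sigma'_u(\eta_v)=(-1)^{|S|}.$$

The alternating sum of this term is therefore $\kappa_M$. There are $4^k$ choices of the $\xi_u$ and $\eta_v$ for each biclique, which proves (2.1).

For (2.2), write $(\chi^2)^k$ as a polynomial in $\chi^2+1$ and expand by Eq. (2). Each term is specified by at most $k$ cells, and depends only on the crossing of their rows and columns. It survives only if these rows meet all $k$ row groups and these columns meet all $k$ column groups. Each such choice of rows and columns arises from $(k!)^2$ ordered lists of cells. As before, each list contributes $\kappa_\chi$ if the indices form a biclique, and zero otherwise. QED.

### 2d. REDUCTION OF THE MOMENTS TO BICLIQUE COUNTS.

Call a number *moderate* if its absolute value is at most $2^{O(\ell)}$. An *exponential sum* is a function $\sum_hc_he^{-t_hz}$ with $\ell^{O(1)}$ terms, moderate coefficients and moderate $t_h\ge0$. Products of boundedly many exponential sums are again exponential sums.

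For any $\delta=2^{-\Theta(\ell)}$, App. B constructs exponential sums $\rho$ and $\psi$ such that, for all $z>0$,

$$0\le z\rho(z)\le2,\qquad |z\rho(z)-1|\le3\delta(z+1/z),\qquad |\psi(z)-\varphi(z)|\le4\delta(1+z)^3. \tag{9}$$

**Theorem 3.** For arbitrary tables,

$$e(\chi^2,k)\le\beta(k,k)\quad(k\ge1),\qquad e(M,k)\le\max_{a+b=k,\ a,b\ge1}\beta(a,b)\quad(k\ge2).$$

Also $e(M,1)\le2$.

*Proof:* We first reduce each moment to $\ell^{O(1)}$ sums, with moderate coefficients, of the form

$$\sum{}'\,E\Big[J^c\prod_{uv}g_{i_uj_v}^{\,d_{uv}}\ e^{-\sum_ux_uR_{i_u}-\sum_vy_vC_{j_v}}\Big]. \tag{10}$$

The prime indicates summation over distinct rows $i_1,\dots,i_a$ and distinct columns $j_1,\dots,j_b$. Here $J=\sum_{ij}\psi(g_{ij})$ for an exponential sum $\psi$. For $\chi^2$ we will have $c=0$, $a,b\le k$ and $d_{uv}\le2k$. For $M$ we will have $d_{uv}=0$, $c\le k$ and $a+b\le k$.

For $\chi^2$, it suffices to treat the powers of $\chi^2+1$ up to the $k$th. Replace $1/R_i$ and $1/C_j$ by $\rho(R_i)$ and $\rho(C_j)$. Every factor $g_{ij}^2/(R_iC_j)$ is at most 1. Using $\min(1,t)\le\sqrt t$ and the fact that all shapes are at least 1,

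$$E|R_i\rho(R_i)-1|\le E\sqrt{3\delta(R_i+1/R_i)}=O(\sqrt{\delta\nu}),$$

and similarly for columns. The moment thus changes by $O(m^{2k}\sqrt{\delta\nu})$, which is below $2^{-\ell-2}$ for a suitable $\delta$. Expanding, and collecting equal rows and equal columns, gives sums of the form (10).

For $M$, replace every $\varphi$ in Eq. (2) by $\psi$. This changes $TM$ by at most $4\delta(m+1)^2(1+T)^3$, and so changes its $k$th moment by $\delta\,\nu^{O(1)}$. Expand the powers of $\psi(T)$, and remove the resulting exponentials using

$$E[e^{-tT}G(\mathbf g)]=(1+t)^{-\nu}E[G(\mathbf g/(1+t))].$$

This only replaces $\psi(z)$ by another exponential sum, $\psi(z/(1+t))$. Expanding the row and column factors again gives sums of the form (10).

Next we factor the summand of Eq. (10). It equals $L$ from Eq. (4) times an expectation under a tilted law. In that law the cells are independent gamma variables with their original shapes. The rate of a cell is 1, increased by $x_u$ if it lies in row $i_u$ and by $y_v$ if it lies in column $j_v$. For $\chi^2$, the tilted expectation is

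$$\prod_{uv}(\nu_{i_uj_v})_{d_{uv}}(1+x_u+y_v)^{-d_{uv}}.$$

For $M$, it is a fixed polynomial in the first $c$ cumulants of $J$. Let $\lambda_{ij}(t)$ be the cumulant of a given order of $\psi(g_{ij}/(1+t))$. It is moderate, and computable in time $\ell^{O(1)}$ from $E[e^{-xg_{ij}}]=(1+x)^{-\nu_{ij}}$. Cumulants of independent variables add, so the corresponding cumulant of $J$ is

$$\begin{aligned}&\sum_{ij}\lambda_{ij}(0)+\sum_u\sum_j\big[\lambda_{i_uj}(x_u)-\lambda_{i_uj}(0)\big]+\sum_v\sum_i\big[\lambda_{ij_v}(y_v)-\lambda_{ij_v}(0)\big]\\&\qquad+\sum_{uv}\big[\lambda_{i_uj_v}(x_u+y_v)-\lambda_{i_uj_v}(x_u)-\lambda_{i_uj_v}(y_v)+\lambda_{i_uj_v}(0)\big].\end{aligned}$$

In both cases, the summand is a sum of boundedly many products of factors, each depending on at most one $i_u$ and at most one $j_v$.

All these factors are moderate except possibly $\Lambda(x_u,y_v)^{\nu_{i_uj_v}}$. To control it, note that $L\le(1+x_u)^{-\nu_{i_u\cdot}}$ for every $u$, and that the tilted expectation is moderate. Choose $\delta'=2^{-O(\ell)}$ sufficiently small. Discard each row $i$ for which $(1+x_u)^{-\nu_{i\cdot}}<\delta'$ as a candidate for $i_u$, making the comparison to within a factor of 2. The total error is below $2^{-\ell-2}$. Since $\Lambda(x,y)\le1+x$, the remaining rows satisfy

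$$\Lambda(x_u,y_v)^{\nu_{ij}}\le(1+x_u)^{\nu_{i\cdot}}\le2/\delta'.$$

We are left with $\ell^{O(1)}$ sums $\sum'\prod_{uv}G^{uv}_{i_uj_v}$. Factors depending on a single index are absorbed into the matrices $G^{uv}$, and discarded rows are set to zero. The entries are moderate, are needed to $O(\ell)$ places, and can all be computed in time $m^2\ell^{O(1)}$. By App. A, each sum reduces to $\ell^{O(1)}$ biclique counts of type at most $(a,b)$. When $a=0$ or $b=0$, the same reduction leaves only products of single sums. The result follows from the monotonicity of $\beta$. QED.

### 2e. THE EXPONENTS OF THE BAYES ESTIMATORS.

**Theorem 4.** Under the uniform prior,

(4.1) $e(\chi^2,k)=\beta(k,k)$ for every $k\ge2$;

(4.2) $e(M,k)=\max_{a+b=k}\beta(a,b)$ for every $k\ge4$.

Neither exponent decreases if the input is restricted to half-filled tables with $\ell\le c_k\log m$, for a suitable constant $c_k$.

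*Proof:* The upper bounds are Thm. 3. For the lower bounds we may take $a,b\ge2$, since $\beta(1,b)=2$.

By Thm. 1, the constant in Eq. (8) satisfies $|K|\ge\nu^{-O(ab)}$. With $\ell=O(ab\log\nu)$, we can therefore evaluate the left side of Eq. (8) to within $|K|/10$ using $2^{ab}$ moments. Do this once for $A$, and once for the matrices of all ones, whose count is $q^{a+b}$. The ratio of the two results, multiplied by $q^{a+b}$, differs from $\#(A)$ by less than $1/2$. All the tables used are half-filled and have $m=O(q)$. QED.

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

**Theorem 5.** Under the uniform prior the following hold.

(5.1) The mean of $\chi^2$ and the first three moments of $M$ have exponent at most 2.

(5.2) $e(\chi^2,2)=e(M,4)=\beta(2,2)\le\omega$. This exponent is at least that of counting triangles in a graph with $m$ vertices.

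(5.3) For $h\ge2$, both $e(\chi^2,h)$ and $e(M,2h)$ are at least the exponent of counting $h$-cliques.

(5.4) $e(\chi^2,k)\le k$ for $k\ge8$, and $e(M,k)\le\lfloor k/2\rfloor$ for $k\ge16$.

(5.5) Under ETH, $e(\chi^2,k)=\Theta(k)$ and $e(M,k)=\Theta(k)$.

*Proof:* Statements (5.1)–(5.4) follow from Thms. 3 and 4 and the bounds on $\beta$ in App. A.

For (5.5), recall the standard argument for cliques [11, 12]. Under ETH, 3-coloring a graph with $n$ vertices requires time $2^{\Omega(n)}$. Splitting the vertices into $h$ parts reduces this to finding an $h$-clique among $h3^{\lceil n/h\rceil}$ partial colorings. So the exponent of $h$-clique is $\Omega(h)$. Now apply (5.3), (5.4) and the monotonicity of $\beta$. QED.

## 3. CALCULATIONS FOR MOMENTS OF GROWING ORDER

We now let $k$ be part of the input. Section 3a constructs tables for which the largest value of $F$ at a given likelihood encodes an NP-complete problem. Section 3b converts this into a gap between moments.

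### 3a. DEPENDENCE AT A GIVEN LIKELIHOOD.

Take a loopless multigraph with $s$ vertices and $r$ edges. Edge $i$ has endpoints $j(i),j'(i)$ and a positive integer weight $w_i$, given in unary. Put $W\equiv\sum_iw_i$ and $\pi_i\equiv w_i/W$. Suppose every vertex has the same even weighted degree $2W/s$.

An orientation is *balanced* if the weight entering each vertex is $W/s$. Deciding whether one exists is NP-complete (App. D). By taking disjoint copies, we may assume that $s$ exceeds any given constant. Note that $r,s\le W$.

Use edges as rows and vertices as columns, and define

$$\zeta(\mathbf p)\equiv\prod_i\Big(\sqrt{p_{ij(i)}\,p_{ij'(i)}}\,\big/\,\pi_i\Big)^{\pi_i}.$$

The weighted inequality of arithmetic and geometric means gives $\zeta\le1/2$.

For $0\le z\le1/2$, let $\mathcal E(z)$ be the entropy of $(y,1-y)$, where $y(1-y)=z^2$. By App. C, $\mathcal E(0)=\mathcal E'(0)=0$ and $\mathcal E''\ge4/3$. Define the concave decreasing function

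$$f(z)\equiv\begin{cases}\log s-\mathcal E(z),&F=M,\\ s-1-2sz^2,&F=\chi^2.\end{cases}$$

Put $\varepsilon(\mathbf p)\equiv f(\zeta(\mathbf p))-F(\mathbf p)$ and $z_0\equiv W^{-3}$.

**Theorem 6.** There is an absolute constant $C$ such that the following hold for large $s$.

(6.1) If a balanced orientation exists, some $\mathbf p^*$ with row sums $\pi_i$ and column sums $1/s$ has $\zeta=z_0$ and $\varepsilon=0$.

(6.2) Every $\mathbf p$ with positive entries has $\varepsilon\ge0$.

(6.3) If no balanced orientation exists, every $\mathbf p$ with positive entries and $z_0/2\le\zeta\le2z_0$ has $\varepsilon\ge W^{-C}$.

*Proof:* For (6.1), let $y(1-y)=z_0^2$. In row $i$, put mass $\pi_i(1-y)$ at the head of edge $i$ and mass $\pi_iy$ at its tail. Balance makes every column sum $1/s$, and substitution gives $F=f(z_0)$.

For the other parts write

$$x_i\equiv p_{i\cdot},\qquad c_j\equiv p_{\cdot j},\qquad q_{ij}\equiv p_{ij}/x_i,\qquad z_i\equiv\sqrt{q_{ij(i)}q_{ij'(i)}}.$$

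Let $\mathbf u$ be the uniform distribution on the columns, $H$ the entropy, and $D$ the relative entropy.

Consider $M$ first. If $y$ is the smaller of $q_{ij(i)}$ and $q_{ij'(i)}$, then $z_i^2\le y(1-y)$. Hence $H(\mathbf q_i)\ge H(y,1-y)\ge\mathcal E(z_i)$. Put $Z\equiv\sum_ix_iz_i$ and $\tilde x_i\equiv x_iz_i/Z$, so that $\zeta=Ze^{-D(\pi\|\tilde x)}$. The bounds on $\mathcal E$ give

$$\sum_ix_i\mathcal E(z_i)\ge\mathcal E(Z)+\tfrac23\sum_ix_i(z_i-Z)^2,\qquad \mathcal E(Z)-\mathcal E(\zeta)\ge\tfrac23(Z^2-\zeta^2).$$

Since $M=\log s-D(c\|\mathbf u)-\sum_ix_iH(\mathbf q_i)$, it follows that

$$\varepsilon\ge D(c\|\mathbf u)+\tfrac23\sum_ix_i(z_i-Z)^2+\tfrac43\zeta^2D(\pi\|\tilde x). \tag{11}$$

For $\chi^2$, put $d_i\equiv x_iz_i^2/\sqrt{c_{j(i)}c_{j'(i)}}$, $d\equiv\sum_id_i$ and $\tilde d_i\equiv d_i/d$. Then

$$s-1-\chi^2=\sum_{ij}\frac{x_iq_{ij}(1-q_{ij})}{c_j}\ge\sum_ix_iz_i^2\Big(\frac1{c_{j(i)}}+\frac1{c_{j'(i)}}\Big)\ge2d. \tag{12}$$

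Equality of the weighted degrees gives $\prod_i(c_{j(i)}c_{j'(i)})^{\pi_i/2}=\prod_jc_j^{1/s}$. Consequently

$$\zeta^2=\frac ds\exp\big(-D(\pi\|x)-D(\pi\|\tilde d)-D(\mathbf u\|c)\big),$$

and so

$$\varepsilon\ge2s\zeta^2\big(D(\pi\|x)+D(\pi\|\tilde d)+D(\mathbf u\|c)\big). \tag{13}$$

Equations (11) and (13) prove (6.2).

To prove (6.3), suppose $z_0/2\le\zeta\le2z_0$ and $\varepsilon<W^{-C}$. Write $X\approx X'$ if $X/X'=1+O(W^{c-C/2})$ for an absolute constant $c$ that does not depend on $C$. All entries of $\pi$ and $\mathbf u$ are at least $1/W$, so Pinsker's inequality converts the small divergences above into relations of this kind.

For $M$, we get $c_j\approx1/s$ and $\tilde x_i\approx\pi_i$. Then $x_i=\tilde x_iZ/z_i\ge2\tilde x_i\zeta\ge W^{-4}/2$. The middle term of Eq. (11) now gives $z_i\approx Z\ge\zeta$, and hence $x_i\approx\pi_i$.

For $\chi^2$, we get $c_j\approx1/s$, $x_i\approx\pi_i$ and $\tilde d_i\approx\pi_i$. Hence $z_i^2\approx d/s\ge\zeta^2$.

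Thus in both cases, for a sufficiently large $C$,

$$\sum_i|x_i-\pi_i|=O(W^{-2}),\qquad |c_j-1/s|=O(W^{-2}),\qquad z_i\ge\zeta/2. \tag{14}$$

Direct edge $i$ toward the endpoint $o(i)$ with the larger $q_{ij}$, so that $q_{io(i)}\ge z_i\ge\zeta/2$. Both functions satisfy

$$\sum_{ij}x_iq_{ij}(1-q_{ij})\le f(0)-F.$$

For $M$ this follows from $-\log t\ge1-t$, and for $\chi^2$ from Eq. (12). Also $f(0)-f(\zeta)=O(W\zeta^2)$ in both cases. Therefore

$$\sum_ix_i(1-q_{io(i)})\le\frac2\zeta\big(O(W\zeta^2)+\varepsilon\big)=O(W^{-2}).$$

The left side bounds $|c_j-\sum_{o(i)=j}x_i|$ for each $j$. Together with Eq. (14), this gives

$$\Big|\sum_{o(i)=j}\pi_i-\frac1s\Big|=O(W^{-2}).$$

Both terms on the left are multiples of $1/W$, so they are equal when $W$ is large. The orientation is balanced, contrary to the hypothesis. QED.

### 3b. APPROXIMATION OF THE BAYES ESTIMATORS.

**Theorem 7.** Fix $F\in\{M,\chi^2\}$ and $\theta\in(0,1)$, and use the uniform prior. Given $\mathbf n$ and $k$, both in unary, it is NP-hard to approximate $E[F^k\mid\mathbf n]$ within a factor $\exp(k^{1-\theta})$. This holds even if each row has just two occupied cells, with equal counts.

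*Proof:* Let $B\equiv W^{P}$, where the integer constant $P$ is chosen below. Put the count $Bw_i$ in the two cells of row $i$ belonging to its endpoints. Then $N=2BW$, and the likelihood is proportional to $\zeta^N$. With $d\mathbf p$ the uniform probability measure on the simplex,

$$E[F^k\mid\mathbf n]=\frac{I}{\int\zeta^N\,d\mathbf p},\qquad I\equiv\int F^k\zeta^N\,d\mathbf p.$$

The denominator is a Dirichlet integral that can be evaluated exactly in polynomial time. It therefore suffices to exhibit a gap in $I$.

Let $\gamma\equiv-f'(z_0)$. For large $s$ we have $z_0\le\gamma\le1$ and $2\le f(z_0)\le s$. Define

$$k_0\equiv\frac{Nf(z_0)}{z_0\gamma},\qquad \Omega\equiv f(z_0)^{k_0}z_0^N,$$

and choose an integer $k\in[k_0,k_0+2]$. Then $N\le k\le NW^8$. The number $\Omega$ can be computed to within a factor of 2 in polynomial time.

Suppose there is no balanced orientation. Put $t\equiv\zeta/z_0$. Concavity of $f$ gives

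$$F\le f(z_0)-\gamma(\zeta-z_0)-\varepsilon\le f(z_0)\exp\Big(-\frac{\gamma(\zeta-z_0)+\varepsilon}{f(z_0)}\Big).$$

It follows that

$$F^{k_0}\zeta^N\le\Omega\exp\Big(-N\Big[t-1-\log t+\frac{\varepsilon}{z_0\gamma}\Big]\Big).$$

If $t\notin[1/2,2]$, the bracket exceeds $0.19$ by (6.2). Otherwise it is at least $W^{-C}$ by (6.3). Since $F\le s$,

$$I\le s^2\,\Omega\,e^{-NW^{-C}}. \tag{15}$$

Now suppose there is a balanced orientation, and take $\mathbf p^*$ from (6.1). Let $\eta\equiv k^{-4}$, and consider the points $(1-\eta)\mathbf p^*+\eta\mathbf p'$ with $\mathbf p'$ in the simplex. They form a set of measure $\eta^{rs-1}$, on which $\zeta\ge(1-\eta)z_0$.

On this set $F\ge f(z_0)-W^{O(1)}\sqrt\eta$. For $M$ this follows from $|\varphi(x)-\varphi(y)|\le2|x-y|^{1/2}$ on $[0,1]$. For $\chi^2$ it follows because all margins are at least $1/(2W)$. Taking $P$ large makes the loss at most $1/k$, so

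$$I\ge\tfrac14\,\Omega\,k^{-4W^2}. \tag{16}$$

The logarithm of the ratio of the bounds (16) and (15) is at least $kW^{-C-8}-O(W^2\log k)$. Since $k\ge W^P$, this exceeds $3k^{1-\theta}$ for large $W$, once $P$ is sufficiently large in terms of $\theta$. An approximation within $\exp(k^{1-\theta})$ thus decides whether a balanced orientation exists. QED.

The factor in Thm. 7 is close to the largest possible. For $r,s\ge2$, Pinsker's inequality gives

$$m\ge\chi^2\ge M\ge2(p_{11}-p_{1\cdot}p_{\cdot1})^2.$$

The posterior mean of the last square is a positive multiple of $1/(\nu)_4$. By Jensen's inequality, the constant 1 therefore approximates either moment within $\exp(O(k\log\nu))$. When $\nu$ is polynomial in $k$, as it is on our tables, the exponent $1-\theta$ cannot be replaced by $1+\theta$ unless P = NP.

## 4. EXTENSION TO OTHER PRIORS AND FUNCTIONS

Theorems 4 and 5 hold for every symmetric Dirichlet prior with a fixed rational parameter $\alpha>0$, for which $\nu_{ij}=n_{ij}+\alpha$. The half-filled tables again share their margins, and Eq. (6) is unchanged. Two estimates need adjustment. In Thm. 1, the numerator $6\Lambda_{uu}-2$ becomes $(\alpha+1)(\alpha+2)\Lambda_{uu}-\alpha(\alpha+1)$, which is at least 2. In Thm. 3, the square root in the error bound for $\rho$ is replaced by the power $\min(1,\alpha)/2$, so that the negative moment is finite.

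The other four functions in [1] do not share this difficulty. The average, variance and covariance are polynomials in at most three linear forms of $\mathbf p$. Their moments are coefficients of generating functions in at most three variables, as in [4]. The entropy $H$ satisfies $T(\log T-H)=\sum_i\varphi(g_i)$, a sum of independent variables. Its moments follow by multiplying truncated power series and solving a triangular system. All four computations take time polynomial in $k$, the number of states and $\ell$. Among the six functions, only the two involving row and column sums nonlinearly have hard moments.

## APPENDICES

### A. BICLIQUE SUMS

Symmetry of $\beta$ is clear. An algorithm must read its input, so $\beta\ge2$. Adding a color class with one vertex joined to every vertex on the other side, and all its remaining vertices isolated, shows that $\beta$ is nondecreasing.

**Weights and distinct indices.** Möbius inversion over the partitions of the row indices and of the column indices expresses $\sum'\prod G^{uv}_{i_uj_v}$ as a bounded integer combination of unrestricted sums, in which some indices are identified. Identifying indices multiplies the corresponding matrices entrywise, and gives a sum of the form (5) with smaller $a$ or $b$. A matrix with $O(\ell)$-digit entries is a combination of $O(\ell)$ zero-one matrices, with signed powers of 2 as coefficients. By multilinearity, each weighted sum reduces to $O(\ell)^{ab}$ biclique counts.

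**Upper bounds.** Rewrite Eq. (5) as

$$\#(A)=\sum_{i_1,\dots,i_a}\prod_v\Big(\sum_j\prod_uA^{uv}_{i_uj}\Big).$$

Direct evaluation gives $\beta(a,b)\le a+1$, and so $\beta(1,b)=2$. For $a=2$, the inner sums are entries of matrix products, so $\beta(2,b)\le\omega$.

For $a=8$, they are entries of products of a $q^4\times q$ matrix and a $q\times q^4$ matrix, as in [10]. Coppersmith [9] showed that an $n\times n^{0.29}$ matrix and an $n^{0.29}\times n$ matrix can be multiplied in time $n^{2+o(1)}$. Thus $\beta(8,b)\le8$. Enumerating the extra indices gives $\beta(a,b)\le a$ for all $a\ge8$.

**Lower bounds.** Let $G$ be the adjacency matrix of a graph. For $a=b=2$, take $A^{11}$ to be the identity and the other three matrices to be $G$. Then $\#(A)$ is six times the number of triangles. For $a=b=h$, take each $A^{uu}$ to be the identity and $A^{uv}=G$ for $u\ne v$. Then $\#(A)$ is $h!$ times the number of $h$-cliques.

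### B. EXPONENTIAL SUMS

We discretize the T transform by the trapezoidal rule, following [8]. Let $t_n\equiv e^{nh}$ with $0<h\le1$. Poisson summation applied to $e^{\tau-e^\tau}$ gives

$$h\sum_{n\in\mathbb Z}t_nz\,e^{-t_nz}=\sum_{n\in\mathbb Z}\Gamma(1-2\pi\mathrm in/h)\,z^{2\pi\mathrm in/h}.$$

Since $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$, the right side is within $\delta$ of 1 for all $z>0$ when $h$ is a small constant times $1/\log(1/\delta)$. Define

$$\rho(z)\equiv h\sum_{\delta\le t_n\le1/\delta}t_ne^{-t_nz},$$

which has $O(\log^2(1/\delta))$ terms. The omitted terms with $t_n<\delta$ contribute at most $2\delta z$ to $z\rho(z)$. Since $ye^{-y}\le1/y$, those with $t_n>1/\delta$ contribute at most $2\delta/z$. This proves the first two bounds in Eq. (9).

The function $\lambda(z)\equiv\int_1^z\rho$ is an exponential sum. Integrating the bounds just obtained gives

$$|\lambda(z)|\le2|\log z|,\qquad |\lambda(z)-\log z|\le3\delta|z-1/z|.$$

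Put $\psi(z)\equiv\lambda(z)(1-e^{-\delta z})/\delta$. Because $0\le z-(1-e^{-\delta z})/\delta\le\delta z^2/2$,

$$|\psi(z)-\varphi(z)|\le3\delta(z^2+1)+\delta z^2|\log z|\le4\delta(1+z)^3.$$

### C. CONVEXITY OF $\mathcal E$

Up to rescaling, $\mathcal E$ is the convex function used by Wootters [13]. We need a quantitative form of its convexity. Put $w\equiv\sqrt{1-4z^2}$. Then $d\mathcal E/dw=-\operatorname{artanh}w$ and $dw/dz=-4z/w$, so

$$\mathcal E'(z)=\frac{4z\operatorname{artanh}w}{w},\qquad \mathcal E''(z)=\frac{4(\operatorname{artanh}w-w)}{w^3}\ge\frac43.$$

As $z\to0$, we have $\mathcal E'(z)=O(z\log(1/z))$ and $\mathcal E(z)=O(z^2\log(1/z))$.

### D. BALANCED ORIENTATIONS

Without the requirement of equal degrees, this is the known circulating orientation problem [14]. We give a direct reduction that includes the requirement.

It is NP-complete to decide whether Boolean variables can be assigned so that no triple in a given list is constant, where a triple may repeat a variable (set splitting [15]). Add a fresh variable to each triple. The condition becomes that exactly two of the four entries are true.

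Make a vertex for each variable, a vertex for each quadruple, and one hub. Join a variable that occurs $d$ times to its quadruples by $d$ edges of weight 1, and to the hub by one edge of weight $d$. A variable vertex is balanced exactly when its unit edges all point out and its heavy edge points in, or the reverse. Call the variable true in the first case. A quadruple is then balanced exactly when two of its entries are true. The hub is balanced automatically, because the imbalances sum to zero. All weighted degrees are even.

To equalize the degrees, take two copies of this graph and an integer $Q$ larger than every weighted degree. Join the two copies of each vertex $v$ by two parallel edges of weight $Q-\deg(v)/2$. Every degree is now $2Q$. The two new edges at $v$ together weigh more than $\deg(v)$, so a balanced orientation must direct them oppositely. Hence the new graph has a balanced orientation exactly when the old one does. All weights are polynomially bounded.
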